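# Safety Connectivity Games Are Undecidable with One Label and Two Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safety connectivity game, Destructor deletes nodes of a network while Constructor tries to keep it connected. Grüner, Radmacher and Thomas proved that the winner cannot be computed if Constructor may create weak nodes, move strong nodes, and relabel nodes. They asked whether relabeling is needed. We show that even labels are not needed. Over a single label, with one movement rule and one rule that creates a weak node adjacent to two strong nodes, the problem is $\Pi^0_1$-complete. This holds even if the active part of the initial network is fixed. The arity two is optimal: if every weak creation rule attaches the new node to only one node, the problem is decidable, whatever other rules are present.

## 1 Introduction and Motivation

Connectivity games [9, 5] model a network that is maintained while its nodes fail. Destructor deletes one node per turn, but he cannot touch the *strong* nodes, which represent maintenance resources. Constructor answers with a rule from a given finite set. She may move a resource along an edge, possibly restoring a deleted node. She may also create a node next to some strong nodes, or relabel adjacent nodes. The *dynamic safety problem* asks whether she can keep the network connected forever.

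Grüner, Radmacher and Thomas [5, Theorem 3.1] showed that this problem is undecidable when weak creation, movement and relabeling are available. They store the configurations of a Turing machine in the labels and its program in the rules, using creation rules of arity up to four. They left the case without relabeling rules open [5, Table 1 and Section 5].

Creation rules can also change labels, so forbidding relabeling rules still leaves Constructor a writable memory. We remove labels altogether and prove undecidability for one fixed set of two rules. Data are then stored in the edges at deleted nodes, and the program is enforced by Destructor's threats. We also prove that unary weak creation is decidable. This determines decidability for every choice of rule types and every bound on the arity of weak creation (see Table 1).

| allowed rules | dynamic safety problem | reference |
|---|---|---|
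| weak creation, movement, relabeling | undecidable | [5] |
| binary weak creation and movement, one label | **$\Pi^0_1$-complete** | Theorem 3.1 |
| all types, weak creation only unary | **decidable** | Theorem 4.2 |
| all types except movement | in ExpTime | [5] |
| all types except weak creation | PSpace-complete | [5] |

*Table 1: Earlier results and new results (bold).*

Section 2 recalls the model. Section 3 proves undecidability, and Section 4 treats unary creation. Section 5 lists open questions.

**Related Work.** The model originates in [9] and is inspired by sabotage games [2, 8]. Extended accounts are [6, 10]. Our comparison is with [5]. We have not consulted the full texts of [6, 10], and we know of no earlier solution of the question above.

From the reduction in [5] we take the general plan of forcing Constructor to simulate a machine while letting her win if Destructor disturbs the simulation. There the second part relies on relabeling. Here both parts have to be built into the graph.

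The decidability proof follows the finite-tree method for well-structured systems [3] and uses Higman's lemma [7]. Monotonic games are undecidable in general [1], and decidable one-sided variants are studied in [11]. Our argument is one-sided in the same spirit: additional deleted nodes give Destructor no additional moves. For background on infinite games see [4].

## 2 Dynamic Networks and Safety Games

A *network* is a finite undirected graph with labeled nodes, a set of *active* nodes, and a subset of these called *strong*. The other active nodes are *weak*. We picture a strong node as carrying a *token*. A network is *connected* if its active nodes induce a connected graph. The word *adjacent* refers to the whole graph, whereas *neighbors*, paths and cut vertices refer to the active subgraph.

A game consists of a connected network and a finite set of rules. The players alternate, Destructor begins, and both may skip. Destructor makes a weak node inactive. Constructor applies one of her rules, which have the following types.

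- **Movement.** A token moves from a node with a prescribed label to an adjacent non-strong node with a prescribed label. The old node becomes weak. If the new node was inactive, it is *restored*.
- **Creation of arity $n\ge1$.** She chooses $n$ different strong nodes with prescribed labels and adds an active node adjacent to exactly these. The rule specifies the label of the new node, whether it is weak or strong, and new labels for the $n$ nodes.
- **Relabeling.** She changes the labels of two adjacent active nodes as prescribed. A rule may consist of several such steps.

Constructor wins if the network is always connected. Over the single label $\sqcup$, we consider the rule set
$$R_0=\bigl\{\langle \sqcup\xrightarrow{\text{move}}\sqcup\rangle,\ \langle \sqcup,\sqcup\xrightarrow{\text{create}(\sqcup)}\sqcup,\sqcup\rangle\bigr\}.$$
These are the two rules of [5, Example 2.1]. Any token may move, and any two tokens may be joined by a new weak node.

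A network is *stable* if it is connected and has no weak cut vertex. Constructor loses if she leaves an unstable network to Destructor.

To check stability we fix a strong node $k$. An active node $v$ is *attached* if it has a path to $k$ and no weak node other than $v$ lies on all such paths. A network is stable iff all its active nodes are attached. We repeatedly use two facts.

- **(F1)** Every neighbor of an attached strong node is attached.
- **(F2)** If both ends of a path are attached, so are all its nodes.

**Example 2.1.** Three patterns restrict Constructor under $R_0$.

1. An *anchor* is a strong node with a private weak leaf. Its token cannot move, since the anchor would become a weak cut vertex.
2. Suppose a weak node $b$ has exactly one neighbor $m$, and $m$ is a weak cut vertex. Creation cannot give $b$ a new neighbor. Constructor must move a token to $m$ or restore a node adjacent to $b$.
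3. Suppose three anchors are each joined to the rest of the network only by a private weak node of degree two, which leads to a fourth anchor. A creation reaches at most two of the three. Constructor must restore a node adjacent to one of them.

## 3 Results for Games with One Label

**Theorem 3.1.** *The dynamic safety problem for the rule set $R_0$ over one label is $\Pi^0_1$-complete. It remains so on a family of initial networks that all have the same active subnetwork, with the same strong nodes.*

The game is finitely branching. By König's lemma, if Destructor wins, he wins within a bounded number of rounds. This gives membership in $\Pi^0_1$. The rest of this section proves hardness.

### Queue automata

We use finite automata whose transitions are labeled *write $y$* or *read $y$* for a letter $y$. A configuration consists of a state, a word $a_1\cdots a_j$, and a position $i\ge2$. Writing $y$ appends $y$ to the word. Reading $y$ is possible if $a_{i+1}=y$, and it increments $i$. An initial configuration is *clean* if the following hold.

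- **(C1)** Each state stores four different letters. In every reachable configuration these are $a_{i-1},a_i,a_{j-1},a_j$. The letter of a transition differs from the four letters of its source state.
- **(C2)** In every reachable configuration, $i+2<j-1$, and the letters $a_{i-1},a_i,a_{i+1},a_{i+2},a_{j-1},a_j$ are pairwise different.

**Lemma 3.2.** *There are a fixed automaton and a computable family of clean initial configurations, all with the same state $q_0$ and with $i=2$, for which the existence of an infinite run is $\Pi^0_1$-hard.*

*Proof.* Fix a deterministic Turing machine with a $\Sigma^0_1$-complete halting problem, and let $c_0,c_1,\dots$ be its configurations on a given input. Pad $c_0$ with blanks to a length divisible by four. A one-way finite transducer with an end marker computes $c_{n+1}$ from $c_n$ and blocks on halting configurations.

Let block $n$ be $\triangleleft^4c_n\triangleright^4$. Tag each symbol with $n\bmod2$ and with its position in the whole word modulo 4. The initial word is block 0. Round $n$ starts with $i$ at the second $\triangleleft$ of block $n$ and with $j$ at the end of this block. It has three phases:

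1. Write the prefix $\triangleleft^4$ of block $n+1$.
2. Read up to the first $\triangleright$ of block $n$, and write $c_{n+1}\triangleright^4$ using the transducer.
3. Read up to the second $\triangleleft$ of block $n+1$.

Any four consecutive letters differ in their position tags. In each phase, $a_{i-1},\dots,a_{i+2}$ differ from $a_{j-1},a_j$ in block parity or in the direction of the marker. This gives (C2).

For (C1), store the four letters in the state. Transitions whose letter is among these four are never taken, so we discard them. $\square$

### The network

Fix this automaton and one of the initial configurations. The network has the following parts and no further edges.

**Core.** There are anchors $k$ and $p$, and a strong node $e$ adjacent to both.

**Hubs and cells.** For each letter there is an active weak node, its *hub*, which we identify with the letter. The word is a chain of *cells*. Each cell is adjacent to the preceding cell, to the following cell, and to the hub of its letter. The cells $i-1,i,j-1,j$ are active. The cells $i$ and $j$ carry tokens, called the reading and the writing *head*.

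For a transition $t$, let $y_2$ be its letter. Let $y_0,y_1$ be the two letters that its source state stores for the head working in $t$. We call the corresponding cells $x_0,x_1,x_2$. The task of $t$ is to move that head from $x_1$ to $x_2$, creating $x_2$ first if $t$ writes.

**Rail.** Each state is a *rail node*. A transition $t$ from $q$ to $q'$ has rail nodes $r_0=q,r_1,\dots,r_{25},r_{26}=q'$, of which $r_1,\dots,r_{25}$ are private to $t$. Consecutive nodes are adjacent, except for the pairs $r_5,r_6$ and $r_{10},r_{11}$ of a writing transition.

A further path of four rail nodes leads into $q_0$. These four nodes and $q_0$ are the initially active rail nodes, and $q_0$ carries a token, the *clock*.

Every rail node is adjacent to $k$ and to every hub, with the following exceptions for each transition $t$:

- $y_0$ is not adjacent to $r_{18},r_{19},r_{21}$;
- $y_2$ is not adjacent to $r_{13},r_{14},r_{16},r_{17}$;
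- if $t$ writes, $y_2$ is also not adjacent to $r_2,r_3,r_5,r_7,r_8,r_9,r_{12}$;
- if $t$ writes, $y_1$ is not adjacent to $r_6,r_7,r_8,r_{10},r_{11}$.

A writing transition also has an initially inactive node $\tau=\tau_t$, which is not a rail node. It is adjacent to $y_2$ and to $r_5,r_6,r_9,r_{11},r_{12},r_{13}$.

Table 2 gives the intended play. In a row with number $s$ the clock is on $r_s$. It is on $\tau$ in row $\tau$, on $y_2$ in rows $C$ and $D$, and on $r_{16}$ in rows $A_w$ and $A_r$. Negative indices refer to the rail nodes through which $r_0$ was reached.

| row | active rail nodes | deletion | answer | gate |
|---|---|---|---|---|
| **writing** | | | | |
| $s=0,\dots,4$ | $[s-4,s]$ | $r_{s-4}$ | clock to $r_{s+1}$ | yes |
| 5 | $[1,5]$ | $r_1$ | clock to $\tau$ | |
| $\tau$ | $[2,5]$ | $r_4$ | clock to $r_6$ | yes |
| 6 | $2,3,5,6$ | $r_2$ | clock to $r_7$ | yes |
| 7 | $3,5,6,7$ | $r_3$ | clock to $r_8$ | yes |
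| $s=8,9$ | $[s-3,s]$ | $r_{s-3}$ | clock to $r_{s+1}$ | yes |
| 10 | $[7,10]$ | $y_2$ | clock to $y_2$ | |
| $C$ | $[7,10]$ | $r_9$ | create $x_2$ at $x_1,y_2$ | |
| $D$ | $7,8,10$ | $r_{10}$ | clock to $r_{11}$ | yes |
| 11 | $7,8,11$ | $r_7$ | clock to $r_{12}$ | yes |
| 12 | $8,11,12$ | $r_8$ | clock to $r_{13}$ | yes |
| 13 | $[11,13]$ | $r_{11}$ | clock to $r_{14}$ | yes |
| 14 | $[12,14]$ | $\tau$ | clock to $r_{15}$ | |
| 15 | $[12,15]$ | $r_{12}$ | clock to $r_{16}$ | yes |
| $A_w$ | $[13,16]$ | $x_2$ | head to $x_2$ | |
| **reading** | | | | |
| $s=0,\dots,15$ | $[s-4,s]$ | $r_{s-4}$ | clock to $r_{s+1}$ | yes |
| $A_r$ | $[12,16]$ | $r_{12}$ | head to $x_2$ | |
| **both, continued** | | | | |
| $s=16,\dots,20$ | $[s-3,s]$ | $r_{s-3}$ | clock to $r_{s+1}$ | yes |
| 21 | $[18,21]$ | $x_0$ | clock to $r_{22}$ | |
| $s=22,\dots,25$ | $[s-4,s]$ | $r_{s-4}$ | clock to $r_{s+1}$ | yes |

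*Table 2: Simulation of a transition. Each row shows the position before Destructor's move. In the text, row numbers from 5 to 15 always refer to writing transitions.*

**Gates.** Each marked row of each transition has its own *gate*. The one exception is row 0, for which there is one gate per state, even if no transition leaves that state.

A gate consists of three anchors, its *pegs*. Each peg is joined to $k$ by a private active weak node, its *stem*. The pegs are adjacent to all rail nodes outside a set $B$, which consists of the rail nodes that remain active after the deletion in that row. Negative indices contribute the corresponding nodes on every way into $r_0$. For row $\tau$ we add $r_{11}$ to $B$, and for row $D$ we add $r_6$.

**Roofs.** These nodes are initially inactive. Constructor uses them when Destructor departs from the table. All roofs are adjacent to each other, to $k$, and to all pegs.

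A roof of *kind $0$* is adjacent to all hubs. For each writing transition $t$, a roof of *kind $t$* is adjacent to $\tau_t$ and to all hubs except the letter of $t$. For every kind there are

- a roof $\Omega$ adjacent to $e$,
- two roofs $Z,Z'$ adjacent to $p$,
- for each rail node $u$, a roof $z_u$ adjacent to $p$ and $u$.

Finally we remove some edges at the roofs $z_u$, for all kinds. If the clock is on $u$ in a row with a gate, $z_u$ is not adjacent to the pegs of that gate. If $u$ is the clock's node in row 5, 14 or 16, then $z_u$ is not adjacent to $y_2$. For row 10 it is not adjacent to $\tau$, and for row 21 it is not adjacent to $y_0$.

This completes the network. Only its inactive cells depend on the input. Note that
$$\text{the only nodes adjacent to both $\tau$ and $y_2$ are $r_6$ and $r_{11}$.}\tag{1}$$

A *cover* of a node is a neighbor that is a rail node or a roof. Covers are attached by (F1).

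**Lemma 3.3.** *The positions of Table 2 are stable whenever the simulated transition is enabled in a reachable configuration.*

*Proof.* No set of active rail nodes in the table is contained in a set $B$. Five consecutive rail nodes never are. The smaller active sets use only indices in $[2,21]$, so it suffices to compare them with the sets $B$ of the same transition, which can be read off the table. Hence every peg has a stem and a cover, and it is attached by (F2).

Every hub other than $y_0,y_1,y_2$ has at least three covers. Thus these hubs and the cells of the resting head are attached. The hub $y_0$ has at least two covers except in row 21. The hub $y_1$ has a cover except in rows $D$ and 11. The remaining nodes are attached as follows.

- While the working head has only the cells $x_0,x_1$, use the path $y_0x_0x_1y_1$, continued to a cover of $y_1$. Here $y_2$ has two covers, or $\tau$ is active and $\tau,y_2$ lie on a path between two different covers.
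- In rows $D$, 11–15, $A_w$ and 16–20, use the path $y_0x_0x_1x_2y_2$, continued to a cover of $y_2$. In row 14 continue it through $\tau$ to $r_{13}$ instead. Each of $y_1,\tau$ that is active and not on this path has two attached neighbors or an attached strong neighbor.
- In row 21 use $r_{20}y_0x_0x_1x_2y_2$, and afterwards use $y_1x_1x_2y_2$. In these rows $y_1$ and $y_2$ have at least two covers.

The core, the stems and the leaves are attached by (F1). $\square$

### Destructor enforces the simulation

**Lemma 3.4.** *If the automaton has no infinite run, Destructor wins.*

*Proof.* Destructor deletes the nodes listed in Table 2. We show that every unlisted answer loses.

Tokens on anchors cannot move. The token on $e$ can only go to a roof $\Omega$, after which the weak node $e$ separates $p$ from $k$. So only the clock and the heads can move.

The writing head is adjacent to no inactive node, except for $x_2$ in row $A_w$. The reading head is adjacent to exactly one inactive node, the next cell. By (C2), the letter of this cell differs from $y_2$ during a writing transition, and it differs from $y_0$ in row 21 of any transition.

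*Rows with a gate.* After the deletion the gate has no cover. By Example 2.1(3), Constructor must restore a node adjacent to its pegs, and only the clock can do so.

If the clock is on a rail node, the definitions of $B$ and $z_u$ leave only the next rail node. In row 0 this amounts to choosing a transition, and she loses if there is none.

In rows $\tau$ and $D$, the clock stands on one of $\tau,y_2$ and is the only neighbor of the other. Its target must therefore be adjacent to both. By (1) and the definition of $B$, it is the listed node.

*Row $C$.* After the deletion, $r_{10}$ separates $\{y_2,\tau\}$ from $k$, and $x_0$ separates $\{x_1,y_1\}$ from $k$. No head move repairs the first cut. A clock move leaves $y_2$ as a weak cut vertex unless it goes to $r_6$ or $r_{11}$, and these two nodes do not repair the second cut. So Constructor must create a node adjacent to a strong node in each of the two sets. This node is $x_2$.

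*The other rows.* The deletion produces the pattern of Example 2.1(2), with the following nodes.

| row | 5 | 10 | 14 | $A_w,A_r$ | 21 |
|---|---|---|---|---|---|
| $b$ | $y_2$ | $\tau$ | $y_2$ | $y_2$ | $y_0$ |
| $m$ | $r_4$ | $r_9$ | $x_2$ | $r_{15}$ | $r_{20}$ |

By the adjacencies of the clock's node and the remarks on the heads, the listed answer is the only way to restore a node adjacent to $b$. In row $A_r$ this answer exists only if the next letter really is $y_2$.

It remains to exclude a move to $m$. In row 14 it makes $x_1$ a weak cut vertex. In the other cases it is a step of the clock from its node $u$ back to $m$. Destructor then deletes $u$, which leaves the gate belonging to $m$ without a cover. As above, the clock must return to $u$. Now $m$ is weak again and is still the only neighbor of $b$, so Destructor wins.

Thus a play that Constructor survives executes infinitely many enabled transitions. $\square$

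### Constructor answers all deviations

We first describe a class of positions from which Constructor wins without any further simulation. Fix an enabled transition $t$ in a reachable configuration, with the notation above. If $t$ reads, we regard $\tau$ as inactive.

Created nodes that do not serve as cells are called *links*. The *ties* are $e$, the stems, and the links between two anchors. The node $\tau$ is *firm* if it has at least two covers. A hub is *firm* if it has at least two covers and $\tau$ is not one of its neighbors. A hub is *guarded* if it is strong or has a strong cover.

A *support* of a head is a path through its token whose inner nodes are cells and whose two *ends* are hubs or links. We allow four shapes. Brackets mark the token, $\lambda$ is a link, and $Y$ is $y_2$ or a link.

- **(S1)** Every weak cell of the head is a neighbor of its token. The hub of every weak cell on the support is firm or inactive.
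- **(S2)** The support is $y_0\,x_0\,[x_1]\,x_2\,Y$ with $y_0$ guarded, or it is $\lambda\,[x_1]\,x_2\,Y$ with $x_0$ inactive.
- **(S3)** The support is $y_0\,x_0\,x_1\,[x_2]\,Y$ with $y_0$ guarded.
- **(S4)** The support is $y_0\,x_0\,x_1\,[x_2]\,Y$ with $y_1$ active and guarded.

In (S2)–(S4) we also require that all active hubs, and $\tau$ if it is active, are firm, with one possible *exceptional end*. This end is $Y$ in (S2) and (S3), and $y_0$ in (S4). If it is a hub, it must have a cover or the neighbor $\tau$. The mirror images of (S2) and (S3), with indices 0 and 2 exchanged, are allowed too.

A stable position with Destructor to move is *orderly* if the following hold.

- **(O1)** The anchors are strong and are connected to each other through active ties. Every link that is not a tie joins a cell to $k$ or $p$. No node $\tau_{t'}$ with $t'\ne t$ is active.
- **(O2)** The active cells are among $x_0,x_1,x_2$ and the two cells of the resting head. Each head has a support of an allowed shape. Every active link at an active cell is an end of a support. At most one of the four ends is a link to $p$.
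- **(O3)** If $y_2$ is an end and $\tau$ is active, then $\tau$ is firm. If $e$ is not strong, every hub that is an end has a cover or the neighbor $\tau$.

The *local* nodes are the weak ties and the weak nodes of the supports, except that in (S4) we take $y_1$ in place of $x_0$. Constructor answers the deletion of a local node $w$ as follows.

- **(L1)** If $w$ is a tie, she creates a link between the same two anchors.
- **(L2)** If $w$ is the hub required to be guarded in (S2)–(S4), she restores it from its strong cover.
- **(L3)** If $w=x_2$ in (S2), or $w=x_1$ in (S3) or (S4), the head restores $w$.
- **(L4)** If $w=y_0$ in (S4), the head moves to $x_1$.
- **(L5)** Otherwise she replaces the side of the support that contains $w$ by a new link at the head's token. The link goes to $p$ if that side ended in a link to $p$, and to $k$ otherwise.

**Lemma 3.5.** *These answers lead from orderly positions to orderly positions.*

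*Proof.* We first check stability. In (L1) the link takes over the role of the tie. The only further neighbors that a tie can have are roofs, and these are adjacent to $k$.

Answers (L2) and (L3) reproduce the active graph, so it suffices that the vacated node is not a cut vertex. In (L2) this node is a cover. Without it, the anchors are still connected, every firm node still has a cover, and each support still has an end that is a link or a firm hub. Hence the graph stays connected. In (L3), each side of the support reaches $k$ through its own end, and $y_1$ is firm or inactive.

The same argument shows that moving the head to $x_1$ in (S4) preserves stability before $y_0$ is deleted. After that deletion the head is attached through $y_1x_1x_2Y$, and $x_0$ is its neighbor. So all former neighbors of $y_0$ are attached. This suffices for (L4), because an old path to $k$ through $y_0$ can be stopped just before $y_0$ and continued from there.

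For (L5), the new link is not a cut vertex, since deleting $w$ left the network connected. The head is therefore attached if the link goes to $k$, or if it goes to $p$ and $e$ is strong. In the remaining case, the head reaches $k$ both through $p$ and the ties and, by (O2) and (O3), through the other side of its support. These routes share no weak node, so the head and $p$ are attached.

Each former neighbor of $w$ is one of the following: the head's token or a neighbor of it, a cover, a firm node, the anchor of the new link, or a link to that anchor. All of these are attached, and stability follows as for (L4).

The shapes change as follows. Shape (S1) stays (S1), and answer (L2) preserves the shape.

| old shape | deleted node and new shape |
|---|---|
| (S2) | $x_2$: (S3) or (S1); $\quad x_0$ or $\lambda$: (S2); $\quad Y$: (S1) |
| (S3) | $x_1$: (S2); $\quad x_0$: (S1); $\quad Y$: (S3) |
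| (S4) | $x_1$ or $y_0$: (S1), with support $y_1[x_1]x_2Y$; $\quad Y$: (S4) |

Neither a cover nor $\tau$ is deleted, and every new end is a link or a firm hub. So the other conditions persist. $\square$

An orderly position is *armed* if one of the following holds.

- **(A1)** A token stands on a roof or on a firm hub.
- **(A2)** No roof is active, $e$ is strong, and $p$ has an active link that is a tie or an end of a support.

After the deletion of a non-local node, we call a kind of roof *suitable* in these cases:

- Kind $0$ is suitable if $\tau$ is inactive. It is also suitable if $\tau$ has a cover and $y_2$ is active but not an end.
- Kind $t$ is suitable if $\tau$ is active and $y_2$ is inactive or has a neighbor other than $\tau$.

Some kind is always suitable. Indeed, if $\tau$ is the only neighbor of an active $y_2$, then $y_2$ is not an end, and $\tau$ has a cover because the network is still connected.

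**Lemma 3.6.** *Let a non-local node be deleted from an orderly position, and fix a suitable kind. Each of the following answers, when available, yields an armed position:*

1. *moving a token from a rail node, roof, hub or $\tau$ to an inactive roof $Z$ or $Z'$ of that kind;*
2. *if both of these roofs are active, moving such a token to one of them, or skipping if one is already strong;*
3. *if (A2) held before the deletion, moving the token on $e$ to the roof $\Omega$ of that kind.*

*Proof.* The supports survive the deletion, with one exception. If $x_0$ is deleted in (S4), we use the new support $y_1x_1[x_2]Y$ of shape (S1).

After the answer, a roof $z$ of the chosen kind is strong. By (F1), all covers, all pegs, and all active hubs adjacent to $z$ are attached. For kind $t$, so is $\tau$. In cases 1 and 2, so is $p$.

Each end of a support is now attached or can be extended to an attached node. For kind $t$, extend an end $y_2$ by $\tau$. In case 3, extend a link to $p$ by $p,e$. By (F2) the extended supports are attached. If the link in (A2) is a tie, then $p$ lies between this link and $e$, and both are attached. Thus $p$ is attached in every case.

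The other cells, links, ties and leaves are attached by (F1). At most one node remains, namely $y_2$ for kind $t$ or $\tau$ for kind $0$. By suitability it has two attached neighbors. So the position is stable.

Every hub that was firm is adjacent to $z$, since kind $t$ is used only while $\tau$ is active. If it is still active, it has lost at most one cover, and either it has gained one or both $Z,Z'$ cover it. It is therefore firm and guarded. For kind $t$, the same count preserves firmness of $\tau$. For kind $0$ with $\tau$ active, $y_2$ is neither firm nor an end. Then both shapes are (S1), and $\tau$ need not be firm.

Finally, every active hub has the cover $z$ or the neighbor $\tau$. Hence the position is orderly and satisfies (A1). $\square$

**Lemma 3.7.** *Constructor wins from every armed position.*

*Proof.* She answers a skip by a skip. She answers local deletions by (L1)–(L5), which preserve each of (A1) and (A2).

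For other deletions she uses Lemma 3.6. Under (A1), answer 1 or 2 is available, because roofs are pairwise adjacent and a firm hub is adjacent to the roofs $Z,Z'$ of every suitable kind. Under (A2), answer 3 is available. So all later positions with Destructor to move are armed, and hence stable. $\square$

**Lemma 3.8.** *If the automaton has an infinite run, Constructor wins.*

*Proof.* Fix an infinite run. Call a position *regular* if it is a position of Table 2 along this run, possibly with additional inactive nodes and with one or both of these modifications.

- **(M1)** In rows 5, 10, $A_r$, $A_w$, 16 and 21, the clock may have *stepped back* from its node $u$ to the preceding rail node $m$, leaving $u$ weak.
- **(M2)** In rows 14, 15, $A_w$ and 16–21, the working head may stand on $x_1$ or $x_2$. In rows 18–21 it may also stand on $x_0$, or on $x_1$ with $y_0$ inactive.

We regard row $A_w$ as row 16 with the head on $x_1$.

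Regular positions are stable. This follows from Lemma 3.3, because the vacated nodes are not cut vertices. In particular, in the rows of (M2) each of the three cells reaches $k$ through its own hub. If $y_0$ is inactive, $x_0$ is a neighbor of the head, which is attached through $y_1x_1x_2y_2$.

Regular positions are also orderly. In the rows of (M2), the working head has the following shape.

| rows | guarded by the clock | head on $x_2$ | head on $x_1$ | head on $x_0$ |
|---|---|---|---|---|
| 14–17 | $y_0$ | (S3) | (S2) | – |
| 18–21 | $y_1,y_2$ | (S4) | mirrored (S2); (S1) if $y_0$ is inactive | mirrored (S3) |

If $y_0$ is inactive, the support is $y_1[x_1]x_2y_2$. In all other cases a head has shape (S1), and its support consists of its own cell, the preceding cell, and their hubs.

By Lemma 3.7, it suffices to answer the deletion of any node $w$ in a regular position with a regular or an armed position. Skips are answered by skips. Constructor uses the first applicable case.

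*Case 1: $w$ is local.* She follows (L1)–(L5), but she attaches a new link to $p$ instead of $k$. This does not affect stability, since $k,e,p$ is a path of strong nodes. A creation gives (A2), answer (L2) gives (A1), and a head move gives a regular position.

*Case 2: the clock has stepped back and $w=u$.* The clock returns to $u$, and the position is regular.

*Case 3: the row is listed in (M1), the clock is on $u$, and $w=m$.* The clock restores $m$, and the position is regular.

*Case 4: the clock has not stepped back, $w$ is the node listed in Table 2, and the position is not one of row 21 with $y_0$ inactive.* She gives the listed answer, following the fixed run in row 0. The result is regular. In row 21 this uses that $x_0$ is non-local, so that the shape is (S4) and the head is on $x_2$.

*Case 5: row $D$.* If $w=x_2$, she creates it again, and the position is regular. Otherwise $w$ is $r_7$, $r_8$, $\tau$, a leaf, or a hub without an active cell. In this row $r_{10}$ covers all pegs, and all hubs except $y_1,y_2$ have three covers. So the network is still stable after the deletion, and both heads still have shape (S1). She creates a link between $k$ and $p$, which gives (A2).

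*Case 6: all other deletions.* She moves the clock to a roof of a suitable kind. From a rail node $v$ she goes to $z_v$, and from $\tau$ or $y_2$ she goes to $Z$.

In rows $\tau$ and 14 she takes kind $t$. In row $C$, and in row 10 with the clock on $r_{10}$, she takes kind $0$. These kinds are suitable because the earlier cases do not apply, and the moves are legal. With these choices, the edges to $\tau$ and $y_2$ removed at $z_{r_{10}}$ and $z_{r_{14}}$ play no role.

The proof of Lemma 3.6(1) now applies once we account for the other edges removed at $z_v$.

- The pegs of the gate belonging to $v$ still have their stems and a cover. This cover is $u$ if the clock has stepped back. Otherwise it is the node listed for deletion in the current row.
- With the clock on $r_5$ in row 5, or on $r_{16}$ in row $A_r$, the hub $y_2$ still has both of its covers.
- With the clock on $r_{16}$ in row 16, the hub $y_2$ is the exceptional end and still has the cover $r_{15}$. Extend the support by this cover when applying (F2).
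- With the clock on $r_{21}$, the hub $y_0$ is inactive, or it is the exceptional end and still has the cover $r_{20}$. In the latter case extend the support by $r_{20}$.

Hence the new position is armed. $\square$

By Lemmas 3.4 and 3.8, Constructor wins iff the automaton has an infinite run. The network is computable from the initial configuration, and its active part is fixed. Together with Lemma 3.2, this proves Theorem 3.1.

## 4 Results for Games with Unary Creation

We now allow arbitrary labels and all rule types, but we require every weak creation rule to have arity one. Strong creation rules may have any arity.

Write $G\preceq H$ if removing some inactive nodes from $H$ yields a network isomorphic to $G$. In that case Destructor has the same deletions in both networks. Every answer of Constructor in $G$ can be copied in $H$, and the resulting networks are again related by $\preceq$.

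In the *truncated game*, Destructor may not skip. Let $G_0,G_1,\dots$ be the positions at his turns. The play stops with a win for Destructor at the first unstable position. It stops with a win for Constructor at a stable position $G_m$ if one of the following holds:

- $G_m$ has no weak node;
- the active graph of $G_m$ has no cycle;
- $G_l\preceq G_m$ for some $l<m$.

**Lemma 4.1.** *If all weak creation rules have arity one, the truncated game has a finite game tree.*

*Proof.* The tree is finitely branching, so it suffices to exclude an infinite play.

From $G_m$ to $G_{m+1}$, neither the number of active nodes nor the number of weak nodes increases. A round with a strong creation decreases the number of weak nodes. So from some position $G_s$ on there are no strong creations, and the number of active nodes is a constant $n$.

Let $K$ be the set of all nodes of $G_s$. Nodes created later form rooted trees with roots in $K$, and no other edges are added. Each later position is connected and has an active cycle, which must lie in $K$. Hence all active nodes have depth less than $n$ in these trees. Since the parent of a new node is active, the trees have height at most $n$.

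Color each node by its label and by whether it is strong, weak or inactive. Order colored rooted trees by injective maps that preserve the root, parents and colors. On trees of height at most $n$ this is a well-quasi-order. This follows by induction on the height from Higman's lemma [7], which says that finite sequences over a well-quasi-order are well-quasi-ordered by subsequence embedding. The componentwise order on $K$-indexed tuples of such trees is then a well-quasi-order too.

Thus there are $s\le l<m$ such that $G_l$ embeds into $G_m$ as an induced subnetwork with the same colors. Both have $n$ active nodes, so $G_l\preceq G_m$. The play would have stopped at $G_m$, a contradiction. $\square$

**Theorem 4.2.** *The dynamic safety problem is decidable for games in which every weak creation rule has arity one.*

*Proof.* By Lemma 4.1 we can compute the winner of the truncated game. A winning strategy of Destructor in that game also wins the original game.

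Suppose Constructor wins the truncated game. She wins the original game by skipping forever from a stable position with no weak node. The same holds if the active graph has no cycle, because then every weak node has at most one neighbor, and this stays true under deletions. Call these positions *trivial*.

Let $U$ be the set of non-terminal positions with Destructor to move in the tree of her winning strategy. She maintains the invariant that the current position is trivial or lies $\preceq$-above a member of $U$. In the second case she answers a skip by a skip, and she answers a deletion by copying her strategy from that member of $U$.

The result lies above the next position of her strategy tree. That position belongs to $U$, is trivial, or lies above one of its ancestors, which belongs to $U$. So the invariant persists, and the network stays connected. $\square$

For games without movement rules, the dynamic safety problem is in ExpTime [5, Theorem 3.6]. Together with Theorems 3.1 and 4.2, this gives the following classification.

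**Corollary 4.3.** *Fix a set of permitted rule types and an upper bound $r\ge1$ on the arity of weak creation. The dynamic safety problem for this class is undecidable iff movement and weak creation are both permitted and $r\ge2$. The same classification holds over a single label.*

## 5 Perspectives

For the classes in Corollary 4.3, decidability depends on movement and on the arity of weak creation, and labels have no influence on it. Several questions remain.

1. Theorem 3.1 uses a fixed but large number of strong nodes. What is the least number for which the game with rules $R_0$ is undecidable?
2. The proof of Theorem 4.2 gives no explicit complexity bound. The problem is PSpace-hard, since this already holds without creation [5, Theorem 3.7]. Its exact complexity is open.
3. Our construction needs a creation rule of arity exactly two. It does not cover one-label games whose only creation rule has a fixed arity of three or more.
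4. The simulation is driven by immediate threats to disconnect the network. Such threats have no force under the reachability objective, so that problem over one label needs a separate analysis.
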